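# THE ALIAS-FREE RANGE OF THE GEOMETRIC ROTARY SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under rotary position embeddings (RoPE), two positions become indistinguishable when every frequency band nearly completes a whole number of turns between them. Recent work on the KV cache shows that $r$ bands have such an $\varepsilon$-alias within $\lceil 2\pi/\varepsilon\rceil^r$ tokens, and rules out earlier aliases only by finite search. We prove lower bounds for the geometric spectrum $1,x,\dots,x^{r-1}$, in exact arithmetic and for $\varepsilon\le 1/4$. For almost every ratio $x\in(1/2,1)$ and all sufficiently large $r$, there is no alias below $(1.46/\varepsilon)^r$. The constant improves to $\pi-o(1)$ as $\varepsilon\to0$, the value that independent uniform phases would give. Explicit radical ratios have a first alias of order $p^r$ with $p\ge\lceil 2\pi/\varepsilon\rceil-3$, so the upper bound is nearly optimal even among geometric spectra. For base $10^4$, head dimension 128 and $\varepsilon=1/4$, the full spectrum first aliases between $10^{49}$ and $10^{71}$. The almost-everywhere bound rests on a sharp entropy law for the value and derivative of a random polynomial, which we derive from submodularity and a Hamilton–Jacobi inequality.

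## 1 INTRODUCTION

RoPE encodes position by rotating each pair of key coordinates at its own frequency (Su et al., 2024). The frequencies form a geometric progression. If all the rotations return close to the identity at some offset, no query can reliably tell a key from a copy of it stored that many tokens earlier.

Anonymous (2026) studies this effect by modeling the KV cache as a rotary associative memory (RoAM). Theorem 4 of that paper places an $\varepsilon$-alias of any $r$ bands within $\lceil 2\pi/\varepsilon\rceil^r$ tokens. Its scans to $2\times10^6$ suggest that aliases recede exponentially as bands are added, and that the geometric spectrum behaves like a random one. An upper bound and a finite scan establish neither statement.

For independently drawn frequencies, a union bound would suffice. A geometric spectrum has only one parameter, however many bands it contains. The best bound we can extract from earlier work comes from the counting argument of Erdős (1940) and Kahane (1971). It gives growth by a factor $x^{-2}$ per band, which is at most 2.1 on the ten RoAM models and does not improve as $\varepsilon$ shrinks. We prove the following **results**, all for $\varepsilon\le1/4$.

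- For almost every $x\in(1/2,1)$, the alias-free range eventually exceeds $(1.46/\varepsilon)^r$. As $\varepsilon\to0$, our growth rate is within a factor $2+o(1)$ of the best possible for any spectrum.
- For radical ratios $p^{-1/D}$ of degree $D$, with $p$ slightly below $2\pi/\varepsilon$ or smaller, the growth rate is exactly $p$. This shows that the base of the RoAM bound cannot be lowered by more than 3.
- For almost every $x$ in an explicit interval, the value and derivative of a polynomial with i.i.d. bounded integer coefficients have asymptotically maximal entropy at precisions $(\delta^2,\delta)$, for $\delta$ exponentially small in the degree.

## 2 SETUP AND NOTATION

**Spectrum.** Base $b$ and head dimension $d$ give the *ratio* $x=b^{-2/d}$. The top $r$ bands have frequencies $1,x,\dots,x^{r-1}$. Asymptotic statements fix $x$ and let $r$ grow. Logarithms are natural.

**Aliases.** An offset $\Delta$ is an *$\varepsilon$-alias* if $|e^{i\Delta x^m}-1|\le\varepsilon$ for all $0\le m<r$. Let $\|z\|$ be the distance from $z$ to the nearest integer. The condition is equivalent to

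$$\|\lambda x^m\|\le\eta\quad(0\le m<r),\qquad \lambda:=\frac{\Delta}{2\pi},\quad \eta:=\frac1\pi\arcsin\frac\varepsilon2. \tag{1}$$

We assume $0<\varepsilon\le1/4$ throughout, so $\varepsilon/2\pi\le\eta\le0.16\,\varepsilon\le0.04$. The *alias-free range* $A_r(x,\varepsilon)$ is the least positive integer that is an $\varepsilon$-alias. Dirichlet's pigeonhole argument gives, for every spectrum,

$$A_r\le\lceil1/\eta\rceil^r\le\lceil2\pi/\varepsilon\rceil^r. \tag{2}$$

**Polynomials.** For $c\in\mathbb Z^r$, write $P_c(z)=\sum_{m<r}c_mz^m$ and let $|c|$ be the Euclidean norm. Shannon entropy is denoted by $H$.

## 3 TYPICAL RATIOS

Independent uniform phases satisfy (1) with probability $(2\eta)^r$, which suggests a growth rate of $1/(2\eta)\approx\pi/\varepsilon$. For small tolerances, almost every geometric spectrum does essentially as well or better.

**Theorem 1** (Late aliasing)**.** *There is a function $\Lambda$ with $\Lambda(\varepsilon)\ge1.46/\varepsilon$ on $(0,1/4]$ and*

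$$\Lambda(\varepsilon)=\Big(1-O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big)\Big)\frac\pi\varepsilon\qquad(\varepsilon\to0)$$

*such that, for each $\varepsilon$ and Lebesgue-almost every $x\in(1/2,1)$, we have $A_r(x,\varepsilon)\ge\Lambda(\varepsilon)^r$ for all $r\ge r_0(x,\varepsilon)$.*

One misaligned band is enough to prevent an alias, although it may barely change an attention score. The separation also holds on average over the bands. Let $S_r(L)=\frac1r\sum_{m<r}\cos(Lx^m)$ be the flat-profile signal kernel of RoAM.

**Corollary 1** (No return of the kernel)**.** *For each $\varepsilon$, almost every $x\in(1/2,1)$ and all large $r$,*

$$S_r(L)\le1-\varepsilon^2/\pi^2\qquad\text{whenever } x^{-r}\le L\le(1.46/\varepsilon)^r.$$

At an $\varepsilon$-alias the kernel is at least $1-\varepsilon^2/2$, so by (2) the dependence on $\varepsilon$ is optimal up to constants. Appendix A has the proofs.

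## 4 RADICAL RATIOS

Base $10^4$ has rational relations among its frequencies (Anonymous, 2026, Remark 2; Zilberman & Rosset, 2026). Relations of this kind determine the growth rate exactly.

**Theorem 2** (Exact rate)**.** *Let $p,D\ge2$ be integers with $z^D-p$ irreducible over $\mathbb Q$ and $(p+1)\eta<1$, and let $x=p^{-1/D}$. For $r=kD$,*

$$\frac{2\pi p^{k-1}}{D}\Big(\gamma^{1-D}-\sqrt D\,\gamma\Big)\le A_r\le\Big\lceil\frac{p^{k-1}}\eta\Big\rceil^D,\qquad \gamma:=\eta p^{1-k}\sqrt{\frac{D(p^2-1)}{(D-1)(p^{2/D}-1)}}.$$

*Hence $A_r=\Theta(p^r)$ as $r\to\infty$, with constants depending on $p,D,\varepsilon$.*

**Corollary 2** (Near-optimality of the upper bound)**.** *For every $\varepsilon\le1/4$ there is a ratio $x\in(1/2,1)$ with $\lim_r A_r^{1/r}\ge\lceil2\pi/\varepsilon\rceil-3$.*

For a fixed radical ratio, the rate stays at $p$ as $\varepsilon\to0$. Theorem 1 therefore cannot hold for every ratio. Appendix B has the proofs.

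## 5 SEPARATION OF POLYNOMIAL VALUES

By Fourier expansion, aliases near a ratio $x$ are controlled by integer polynomials for which both $P_c(x)$ and $P_c'(x)$ are small. The next theorem leads to a bound on their number.

**Theorem 3** (Entropy of value and derivative)**.** *Let $X=(X_0,\dots,X_{r-1})$ have i.i.d. coordinates, drawn from a finitely supported law on $\mathbb Z$ of entropy $V>0$. For $t>0$, put*

$$\Pi_r(c):=\big(\lfloor e^{2tr}P_c(x)\rfloor,\ \lfloor e^{tr}P_c'(x)\rfloor\big).$$

*For almost every $x\in(e^{-V/2},1)$, we have $\lim_r\frac1rH(\Pi_r(X))=\min(V,3t)$.*

The upper bound is immediate, since $H(X)=rV$ and $\Pi_r(X)$ takes $O(e^{3tr})$ values. The lower bound holds even at precisions much finer than $x^r$, the size of the last term.

**Corollary 3** (Few small polynomials)**.** *Let $\sigma\ge2$ and $\Lambda^{3/2}\ge4.14\,\sigma$. For almost every $x\in(1/2,1)$,*

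$$N_r(x):=\sum_{c\in\mathbb Z^r}e^{-|c|^2/2\sigma^2}\,\mathbf 1\big[|P_c(x)|\le\Lambda^{-r},\ |P_c'(x)|\le\Lambda^{-r/2}\big]=e^{o(r)}.$$

To prove Theorem 3, we record the information in the first $K$ Taylor coefficients at every combination of precisions. A planar projection estimate shows that, locally, a derivative carries new information only if the preceding one carries as much as it can. Together with submodularity, this gives a differential inequality that transports entropy from coarse precisions to fine ones. Appendix C has the proofs.

## 6 DEPLOYED SPECTRA

Theorem 2 applies to the two base-$10^4$ spectra in the RoAM study, with $p=10$, $D=d/8$ and $k=4$. Irreducibility follows from Eisenstein's criterion. Table 1 evaluates the bounds.

Table 1: First alias of the full spectrum at $\varepsilon=1/4$, for exact frequencies.

| Spectrum | $\gamma$ at most | Lower bound | Upper bound | RoAM upper bound |
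|---|---|---|---|---|
| $d=128$ (Mistral-7B v0.1) | $7.12\times10^{-4}$ | $10^{49}$ | $10^{71}$ | $26^{64}>10^{90}$ |
| $d=256$ (Gemma-7B) | $1.03\times10^{-3}$ | $10^{94}$ | $10^{141}$ | $26^{128}>10^{181}$ |

At this tolerance, Theorem 1 gives a rate of at least 5.84, Corollary 2's construction gives 24, and the RoAM bound is 26. The independent-phase heuristic predicts about 157 tokens for two bands and 24,700 for four. The scans in that paper find 88 to 245 and 2,438 to 27,508. This agreement is only illustrative, since Theorem 1 does not cover such small $r$.

## 7 RELATED WORK

Anonymous (2026) raises the aliasing question and proves the upper bound. Zilberman & Rosset (2026) find the limiting distribution of the base-$10^4$ phases, whereas we bound their first return. Metric approximation on the curve $(x,\dots,x^r)$ classically fixes $r$ and shrinks the tolerance (Sprindžuk, 1969; Kleinbock & Margulis, 1998). Our limit is the opposite one. We borrow linearization on intervals of square-root length from that theory (see Beresnevich & Yang, 2023), and the norm argument of Theorem 2 from Perron (1921).

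Theorem 3 is a restricted projection statement. The closest results are those of Gan et al. (2024), for equal precisions in a fixed finite dimension, and Maldague & Ortiz (2025), for unequal precisions and well-spaced sets in $\mathbb R^3$. Both use Fourier decoupling, which we do not need. We use the averaging idea of Kaufman (1968), submodularity over unequal boxes as in Bénard & He (2024), and finite-order transversality as in Hochman (2014). The differential inequality is modeled on the kinetic formulation of conservation laws (Lions et al., 1994) and stated in the viscosity form of Crandall & Lions (1983).

## 8 CONCLUSION

For $\varepsilon\le1/4$ and almost every ratio in $(1/2,1)$, the alias-free range grows at rate $\Theta(1/\varepsilon)$ per band. Suitable radical ratios come within an additive 3 of the rate in the RoAM bound.

**Limitations.** Theorem 1 gives no explicit $r_0$ and certifies no particular base. It does not address a fixed base with $d\to\infty$, or arbitrary subsets of bands. A factor $2+o(1)$ remains between its rate and (2). We expect $1/(2\eta)$ to be the true typical rate but have not proved this. All results concern exact frequencies, and rounded floating-point buffers may alias sooner.

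## A TYPICAL RATIOS

This appendix uses Corollary 3, which is proved independently in Appendix C. In both appendices it suffices to treat $x$ in a compact subinterval $J$ of the stated range. Constants $C$ may depend on $J$ and the fixed parameters, but not on $r$.

### A.1 A bound for products over bands

**Proposition 1.** *Let $\sigma,\Lambda$ be as in Corollary 3. Let $f>0$ be continuous on $\mathbb R/\mathbb Z$, with $|\hat f(n)|\le e^{-n^2/2\sigma^2}$ for all $n$. For almost every $x\in(1/2,1)$,*

$$\limsup_{r\to\infty}\ \sup_{\Lambda^{r-1}\le\lambda\le\Lambda^r}\Big(\prod_{m<r}f(\lambda x^m)\Big)^{1/r}\le\Lambda.$$

*Proof.* Fix $\delta>0$ and put $T=\Lambda^r$. Let $E_r$ be the set of $x\in J$ such that $N_r(x)\le e^{\delta r}$ and the product is at least $Te^{2\delta r}$ for some $\lambda\in[T/\Lambda,T]$.

Cover $J$ by $O(T^{1/2})$ intervals of length $T^{-1/2}$. If such an interval $I$ meets $E_r$, choose $x_0\in I\cap E_r$ and define

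$$F(\lambda,\xi):=\prod_{m<r}f\big(\lambda x_0^m+\xi mx_0^{m-1}\big)=\sum_{c\in\mathbb Z^r}\Big(\prod_m\hat f(c_m)\Big)e^{2\pi i(\lambda P_c(x_0)+\xi P_c'(x_0))}.$$

Take an integrable $w\ge\mathbf 1_{[-1,1]}$ whose Fourier transform is supported in $[-1,1]$. Integrating $F$ against $w(\lambda/T)\,w(\xi/\sqrt T)$ gives

$$\int_{|\lambda|\le T}\int_{|\xi|\le\sqrt T}F\le CT^{3/2}N_r(x_0)\le CT^{3/2}e^{\delta r}. \tag{3}$$

Let $x_0+h\in I\cap E_r$, with witness $\lambda_*$. For $\lambda\in[T/\Lambda,T]$ within distance 1 of $\lambda_*$, Taylor's theorem and $Th^2\le1$ give

$$\sum_m\big|\lambda_*(x_0+h)^m-\lambda x_0^m-\lambda hmx_0^{m-1}\big|\le C,$$

because $\sum_m m^2(\max J)^m<\infty$. Since $f$ is smooth and positive, $\log f$ is Lipschitz. Hence $F(\lambda,\lambda h)\ge Te^{2\delta r}/C$ for these $\lambda$.

Integrate over $\lambda$ and $h$, and substitute $\xi=\lambda h$. The Jacobian $1/\lambda$ is at most $\Lambda/T$, so (3) yields

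$$|I\cap E_r|\,Te^{2\delta r}\le CT^{1/2}e^{\delta r}.$$

Summing over $I$ gives $|E_r|\le Ce^{-\delta r}$. By Borel–Cantelli and Corollary 3, the limit superior is at most $\Lambda e^{2\delta}$ almost everywhere. Let $\delta\to0$ along a sequence. □

### A.2 Proof of Theorem 1

Let $f$ be the density modulo 1 of an $\mathcal N(0,\varsigma^2)$ variable plus any independent variable. Proposition 1 applies with $\sigma=1/(2\pi\varsigma)$ provided that

$$\varsigma\le1/(4\pi),\qquad \varsigma\Lambda^{3/2}\ge0.66. \tag{4}$$

**All tolerances.** Use the Gaussian alone, with $\varsigma=1.2\,\eta$ and $\Lambda_1=0.234/\eta\ge1.46/\varepsilon$. Condition (4) holds since $\eta\le0.04$. We have $f(z)\ge e^{-\|z\|^2/2\varsigma^2}/(\varsigma\sqrt{2\pi})$. So if the numbers $\|\lambda x^m\|$ have mean square at most $\eta^2$, the geometric mean of the $f(\lambda x^m)$ is at least

$$\frac{e^{-1/2.88}}{1.2\sqrt{2\pi}\,\eta}>\frac{0.2349}{\eta}>\Lambda_1.$$

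Proposition 1 therefore gives, for almost every $x$ and all large real $\lambda$,

$$\sum_{m<n(\lambda)}\|\lambda x^m\|^2>\eta^2n(\lambda),\qquad n(\lambda):=\lceil\log_{\Lambda_1}\lambda\rceil. \tag{5}$$

**Small tolerances.** Take $\varsigma=3\eta^{3/2}$, and add a uniform variable on $[-\beta,\beta]$ with $\beta=\eta+\varsigma\sqrt{\log(1/\eta)}$. The Gaussian tail bound gives $f\ge(1-2\sqrt\eta)/(2\beta)$ on $[-\eta,\eta]$. This exceeds

$$\Lambda_2:=\frac{1-3\sqrt\eta}{2\beta}=\Big(1-O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big)\Big)\frac\pi\varepsilon.$$

As $\varepsilon\to0$, we have $\varsigma\Lambda_2^{3/2}\to3/2^{3/2}>0.66$. For small $\varepsilon$, then, (4) holds and $\Lambda_2>\Lambda_1$. Set $\Lambda=\Lambda_2$ for those $\varepsilon$ and $\Lambda=\Lambda_1$ otherwise.

In both cases, for almost every $x$ there is an $n_0$ with the following property. For $n\ge n_0$, no $\lambda\in[\Lambda^{n-1},\Lambda^n]$ satisfies (1) on the top $n$ bands. Thus no $\lambda\in[\Lambda^{n_0},\Lambda^r]$ satisfies it on the top $r$ bands.

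**Small offsets.** Suppose $\Delta\ge1$ satisfies (1), so $\lambda>\eta$. Let $m$ be the largest integer with $\lambda x^m>\eta$. Then $\lambda x^m\le\eta/x<2\eta$, which gives $\|\lambda x^m\|>\eta$. Hence $m\ge r$ and $\lambda>\eta x^{-r}$. For large $r$ this exceeds $\Lambda^{n_0}$, so $\lambda>\Lambda^r$. □

### A.3 Proof of Corollary 1

Put $\lambda=L/2\pi$, $m_0=0$ and $m_{i+1}=m_i+n(\lambda x^{m_i})$. Stop at the first $m_i\ge r/2$. The block lengths are nonincreasing and the first is at most $r$, so the final $m_i$ is at most $r$.

At the start of each block, $\lambda x^{m_i}\ge x^{-r/2}/2\pi$, so (5) applies when $r$ is large. Adding the blocks gives $\sum_{m<r}\|\lambda x^m\|^2\ge\eta^2r/2$. Since $1-\cos2\pi z\ge8\|z\|^2$, we obtain $1-S_r(L)\ge4\eta^2\ge\varepsilon^2/\pi^2$. □

## B RADICAL RATIOS

### B.1 Proof of Theorem 2

**Upper bound.** Apply (2) to the $D$ slowest bands, with $\eta p^{1-k}$ in place of $\eta$. Every other frequency is $p^i$ times one of these, with $i\le k-1$.

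**Lower bound.** Let $\Delta\ge1$ satisfy (1). Put $y=1/x$ and $\mu=\lambda x^{r-1}$. For $m<r$, write $\mu y^m=n_m+\delta_m$ with $n_m\in\mathbb Z$ and $|\delta_m|\le\eta$.

For $m+D<r$, the integer $n_{m+D}-pn_m=p\delta_m-\delta_{m+D}$ has absolute value at most $(p+1)\eta<1$, so it is zero. This has two consequences. First, $|\delta_m|\le\eta p^{1-k}$ for $m<D$. Second, $n_0,\dots,n_{D-1}$ are not all zero, since otherwise $n_{r-1}=0$ and $\lambda\le\eta$.

For each $D$-th root of unity $\zeta$, put

$$\beta_\zeta:=\sum_{m<D}n_m(\zeta y)^{D-1-m},\qquad E_\zeta:=\sum_{m<D}\delta_m(\zeta y)^{D-1-m}.$$

By irreducibility, the product of the $\beta_\zeta$ is the norm of a nonzero algebraic integer, so it has absolute value at least 1. Also $\beta_1=D\mu y^{D-1}-E_1$, and $\beta_\zeta=-E_\zeta$ for $\zeta\ne1$. Parseval's identity gives

$$\sum_\zeta|E_\zeta|^2\le D\eta^2p^{2-2k}\,\frac{p^2-1}{y^2-1}=(D-1)\gamma^2.$$

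The AM–GM inequality now yields $1\le(D\mu y^{D-1}+\sqrt D\,\gamma)\,\gamma^{D-1}$. Substituting $\Delta=2\pi p^{k-1}\mu y^{D-1}$ proves the bound.

Both bounds have order $p^{kD}$, and $A_r$ is nondecreasing in $r$. □

### B.2 Proof of Corollary 2

Take $p=\lceil1/\eta\rceil-2$ and a prime $D>\log_2p$. Then $(p+1)\eta<1$ and $p^{-1/D}>1/2$. Since $p$ is not a $D$-th power, $z^D-p$ is irreducible. Finally, $2\pi/\varepsilon-1/\eta=\pi/\sin(\pi\eta)-1/\eta<1$, so $p\ge\lceil2\pi/\varepsilon\rceil-3$. □

## C SEPARATION OF POLYNOMIAL VALUES

### C.1 Information profiles

Fix $K\ge3$. Index coordinates of $\mathbb R^K$ by $0,\dots,K-1$, with unit vectors $\mathbf e_j$ and all-ones vector $\mathbf 1$. The *gaps* of $a\in\mathbb R^K$ are $g_i=a_i-a_{i+1}$ for $0\le i<K$, where $a_K:=0$.

Call $h:\mathbb R^K\to\mathbb R$ *admissible* if it has these three properties.

- **(A1)** $0\le h(a+\tau\mathbf e_j)-h(a)\le\tau$ for $\tau\ge0$.
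- **(A2)** $h(a\vee a')+h(a\wedge a')\le h(a)+h(a')$, with maxima and minima taken coordinatewise.
- **(A3)** If $j\le K-2$, $\tau>0$, $g_j>0$, and $g_j>g_i+\tau$ for all $i\ne j$, then
$$h(a+\tau\mathbf e_j)\ge\min_{0\le v\le\tau}\{h(a+v\mathbf e_j+v\mathbf e_{j+1})+\tau-v\}.$$

Take an infinite i.i.d. sequence $(X_m)$ with the law in Theorem 3. Let $P_r(z)=\sum_{m<r}X_mz^m$, and let $\mu_r$ be its law. The *box* with precisions $a$ is

$$B(a):=\{Q:\ |(Q-P_r)^{(i)}(x)|\le e^{-ra_i}\text{ for }0\le i<K\}.$$

Put $M_r(a)=\mu_r(B(a))$ and $h_r(a)=-\frac1r\log M_r(a)$. Each $h_r$ is nondecreasing in every coordinate. Also $0\le h_r\le C$, since $P_r\in B(a)$.

**Lemma 1.** *For almost every pair $(x,(X_m))$, every subsequence of $(h_r)$ has a further subsequence converging locally uniformly to an admissible function.*

*Proof.* We bound several ratios in expectation. By Markov's inequality and Borel–Cantelli, each eventually exceeds its bound by at most a factor $r^2$, almost surely and for all rational parameters at once.

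**Convergence, (A1) and (A2).** Partition the polynomials according to the dyadic intervals containing $Q^{(i)}(x)$, with lengths in $(e^{-ra_i}/2,e^{-ra_i}]$. Let $m_a$ be the mass of the cell containing $P_r$. Then $m_a\le M_r(a)$, and summing over cells gives

$$\mathbb E\frac{M_r(a)}{m_a}\le5^K,\qquad \mathbb E\frac{m_a}{m_{a+\tau\mathbf e_j}}\le2e^{r\tau},\qquad \mathbb E\frac{m_am_{a'}}{m_{a\vee a'}m_{a\wedge a'}}\le1.$$

The first bound holds because the box lies within two cells of the cell of $P_r$ in each coordinate. The second counts subcells. For the third, an $(a\vee a')$-cell is the intersection of an $a$-cell and an $a'$-cell lying in a common $(a\wedge a')$-cell $W$. The terms belonging to $W$ therefore sum to at most $\mu_r(W)^2/\mu_r(W)$.

A diagonal subsequence of $h_r$ converges on $\mathbb Q^K$, and the limit satisfies (A1) and (A2) there. It extends continuously to $\mathbb R^K$. Monotonicity makes the convergence locally uniform.

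**Property (A3).** Fix $P_r$, and rational $a,\tau$ satisfying the hypotheses. Put $\delta=e^{-rg_j}$. For large $r$, cut $J$ into intervals $I$ with lengths in $[\delta/2,\delta]$. For $Q$ in the support of $\mu_r$, define $y_i=e^{ra_i}(Q-P_r)^{(i)}$ for $0\le i\le K$. On $J$,

$$|y_K|\le C,\qquad \delta y_j'=y_{j+1},\qquad \delta|y_i'|\le e^{-r\tau}|y_{i+1}|\quad(i\ne j,\ i<K).$$

Let $\mathcal Q_I$ consist of those $Q$ that lie in $B(a+\tau\mathbf e_j)$ for some $x\in I$. For such $Q$, downward induction on $i$ gives $|y_i|\le C$ throughout $I$. Hence $y_{j+1}$ varies by at most $Ce^{-r\tau}$ on $I$. Put

$$R(Q):=\max\big(e^{-r\tau},\ \sup\nolimits_I|y_{j+1}|\big).$$

Then $|y_j|\le2R$ on $I$. Moreover, $|y_j|\le e^{-r\tau}$ on at most a fraction $Ce^{-r\tau}/R$ of $I$. This is trivial if $R=O(e^{-r\tau})$, and otherwise $|y_j'|\ge R/(2\delta)$ on all of $I$.

The average of $M_r(a+\tau\mathbf e_j)$ over $x\in I$ is therefore at most $CZ_I$, where $Z_I:=\int_{\mathcal Q_I}e^{-r\tau}R^{-1}\,d\mu_r$.

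Split $\mathcal Q_I$ into $O(r)$ classes on which $R$ is comparable to $e^{-rv}$, with $v\in[0,\tau]$. The bounds on the $y_i$ show that, at every $x\in I$,

$$Z_I\le Cr\sup_{0\le v\le\tau}e^{r(v-\tau)}M_r\big(a+v\mathbf e_j+v\mathbf e_{j+1}-\tfrac Cr\mathbf 1\big).$$

For almost every pair, $M_r(a+\tau\mathbf e_j)\le Cr^2Z_I$ for all large $r$. Taking $-\frac1r\log$ and passing to the limit gives (A3) for rational parameters. Continuity gives the rest. □

### C.2 A Hamilton–Jacobi inequality

For admissible $h$, define

$$a(t,u):=(u-jt)_{0\le j<K},\qquad G(t,u):=h(a(t,u)),\qquad \Omega:=\{t>0,\ u<Kt\}.$$

On $\Omega$, the first $K-1$ gaps equal $t$ and the last is smaller. For $s\in[0,K]$, put

$$\chi_j(s):=\min\big(1,(s-j)_+\big),\qquad \Gamma(s):=\sum_{j<K}j\,\chi_j(s).$$

**Proposition 2.** *If $\phi$ is $C^1$ and $\phi-G$ has a local maximum at a point of $\Omega$, then $\phi_t+\Gamma(\phi_u)\ge0$ at that point.*

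At such a point $\phi_u\in[0,K]$ by (A1), so the expression is defined.

*Proof.* **Step 1: an identity.** Let $\psi$ be the standard Gaussian density on $\mathbb R^K$. For $\ell=2^{-n}$, set

$$h^\ell(a):=\int h(a+\ell z)\psi(z)\,dz,\qquad e_j^\ell(t,u):=\partial_jh^\ell(a(t,u))\in[0,1].$$

By (A2), $\partial_i\partial_jh^\ell\le0$ for $i\ne j$. For any weights $\omega_j$, the chain rule gives

$$\sum_j\omega_j(\partial_t+j\partial_u)e_j^\ell=\sum_{i<j}(\omega_j-\omega_i)(j-i)\,\partial_i\partial_jh^\ell(a(t,u)). \tag{6}$$

Take $\omega_j=j$ and integrate over a rectangle in the $(t,u)$ plane. The left side gives boundary terms bounded independently of $\ell$. All terms on the right have the same sign, so each $|\partial_i\partial_jh^\ell(a(t,u))|$ with $i\ne j$ has bounded integral. Since $\sum_n2^{-n}<\infty$,

$$\ell\,\partial_i\partial_jh^\ell(a(t,u))\to0\quad(i\ne j)\qquad\text{for almost every }(t,u). \tag{7}$$

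**Step 2: local structure.** Fix a point of $\Omega$ where (7) holds and $G$ is differentiable. Write $a=a(t,u)$ and $s=G_u$. The functions $(h(a+\ell z)-h(a))/\ell$ are uniformly Lipschitz in $z$. Let $\tilde h$ be any subsequential limit.

For $i\ne j$, the distribution $-\partial_i\partial_j\tilde h$ is a nonnegative measure. By (7), its integral against the positive function $\psi$ is zero, so it vanishes. Thus

$$\tilde h(z)=\sum_jf_j(z_j),\qquad f_j(0)=0,\quad 0\le f_j'\le1.$$

Fix $j\le K-2$ and arbitrary $z_j,z_{j+1}$. Choose the other coordinates so that $z_j-z_{j+1}$ exceeds every other consecutive difference of $z$ by more than 1. For $\tau\le1$ and small $\ell$, (A3) applies at $a+\ell z$ with step $\ell\tau$. Its conclusion therefore holds for $\tilde h$ at $z$. Letting $\tau\to0$ gives

$$f_j'(z_j)\ge\min\big(1,\ f_j'(z_j)+f_{j+1}'(z_{j+1})\big)$$

whenever both derivatives exist. Hence $f_j$ is the identity or $f_{j+1}$ is zero.

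So the $f_j$ consist of some identities, then at most one other function, then zeros. Differentiability of $G$ gives $\tilde h(v\mathbf 1)=sv$, which forces the remaining function to be linear. Every subsequential limit is therefore $\tilde h(z)=\sum_j\chi_j(s)z_j$. It follows that, almost everywhere in $\Omega$,

$$G_u=s,\qquad G_t=-\Gamma(s),\qquad e_j^\ell\to\chi_j(s). \tag{8}$$

**Step 3: an integral inequality.** Let $\kappa\in(0,K)\setminus\mathbb Z$. Define

$$n_j:=\chi_j(\kappa)+\big(1-2\chi_j(\kappa)\big)\chi_j(s),\qquad E:=\sum_jn_j,\qquad F:=\sum_jj\,n_j.$$

Every $n_j$ is nonnegative, and $n_{\lfloor\kappa\rfloor}>0$. Thus $E>0$ and $0\le F\le KE$. Also

$$\big(\Gamma(s)-\Gamma(\kappa)\big)E=(s-\kappa)F. \tag{9}$$

Indeed, if $s$ and $\kappa$ lie in the same interval $(k,k+1)$, then $F=kE$ and $\Gamma(s)-\Gamma(\kappa)=k(s-\kappa)$. Otherwise $n_j=|\chi_j(s)-\chi_j(\kappa)|$, so $(E,F)=\pm(s-\kappa,\ \Gamma(s)-\Gamma(\kappa))$.

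The weights $\omega_j=1-2\chi_j(\kappa)$ are nondecreasing, so the right side of (6) is nonpositive. By (8) and bounded convergence, every nonnegative Lipschitz $\Psi$ with compact support in $\Omega$ satisfies

$$\iint(\Psi_tE+\Psi_uF)\ge0. \tag{10}$$

**Step 4: the maximum.** Suppose $\phi_t+\Gamma(\phi_u)<0$ at the local maximum. Subtract the squared distance to this point from $\phi$, which makes the maximum strict. Add a constant so that its value is zero.

Choose a noninteger $\kappa\in(0,K)$ close to $\phi_u$, so that

$$\phi_t+\Gamma(\kappa)+K|\phi_u-\kappa|<0$$

on a small disc around the point. For small $\delta>0$, the function $\Psi=(\phi-G+\delta)_+$ on this disc has compact support in its interior. Extend it by zero. By (8) and (9), almost everywhere on the nonempty open set $\{\Psi>0\}$,

$$\Psi_tE+\Psi_uF=\big(\phi_t+\Gamma(\kappa)\big)E+(\phi_u-\kappa)F<0.$$

This contradicts (10). □

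### C.3 Proof of Theorem 3

**Coarse precisions.** Let $B_0$ be the diameter of the support of $X_0$. Consider the power series $U$ with coefficients in $[-B_0,B_0]$ and $|U(0)|\ge1$. They form a compact family of analytic functions on the unit disc, none identically zero. By compactness there are $k_0$ and $c_0>0$ such that $\max_{i\le k_0}|U^{(i)}(x)|\ge c_0$ for all such $U$ and all $x\in J$.

If $Q$ and $P_r$ first differ in coefficient $m$, apply this to $U=z^{-m}(Q-P_r)$. Leibniz's rule gives

$$\max_{i\le k_0}|(Q-P_r)^{(i)}(x)|\ge x^m/(Cr^{k_0}).$$

Take $K>k_0$, $t\ge0$ and $u>k_0t$. Every $Q$ in $B(a(t,u))$ and in the support of $\mu_r$ then shares its first

$$r\min\Big(1,\frac{u-k_0t}{\log(1/x)}\Big)-O(\log r)$$

coefficients with $P_r$. By the strong law of large numbers, the probability of matching the first $n$ coefficients is almost surely $e^{-nV+o(n)}$. Since $\log(1/x)<V/2$, every limit in Lemma 1 satisfies

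$$G\ge0,\qquad G(t,u)\ge\min\big(V,\ 2(u-k_0t)\big)\quad(t\ge0). \tag{11}$$

**Fine precisions.** Put $\alpha=1-k_0/K$. We claim that

$$G(t,u)\ge\alpha\min(V,\ 2u-t)\qquad\text{on }\Omega. \tag{12}$$

Given $\delta>0$, choose a $C^1$ function $w$ with $0\le w'\le1$ and $0\le\alpha\min(V,z)-w(z)\le\delta$. Set $\phi(t,u)=w(2u-t)-\delta t$.

The boundary of $\Omega$ consists of $\{t=0,\ u\le0\}$ and $\{u=Kt,\ t\ge0\}$. By (11), $\phi\le G$ on both parts. The set where $\phi>G$ in $\overline\Omega$ is bounded, since there $0<u\le Kt$ and $t\le V/\delta$. If this set were nonempty, $\phi-G$ would have a maximum inside $\Omega$. But

$$\phi_t+\Gamma(\phi_u)=-w'-\delta+(2w'-1)_+\le-\delta,$$

contrary to Proposition 2. So $\phi\le G$, and $\delta\to0$ gives (12).

**Entropy.** Take $u=2t$, so that $a(t,u)=(2t,t,0,-t,\dots)$. Derivatives of order below $K$ are uniformly bounded on $J$. The cell of $\Pi_r$ containing $X$ therefore lies in $B(a(t,2t)-\frac Cr\mathbf 1)$. Let $m_r^*$ be its mass. Lemma 1 and (12) give, for almost every pair,

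$$\liminf_r-\tfrac1r\log m_r^*\ge(1-k_0/K)\min(V,3t).$$

Let $K\to\infty$, noting that $k_0$ does not depend on $K$. Since $H(\Pi_r(X))=\mathbb E[-\log m_r^*]$, Fubini's theorem and Fatou's lemma finish the proof. □

### C.4 Proof of Corollary 3

Let $\nu(n)=e^{-n^2/2\sigma^2}/Z$ be the discrete Gaussian, with second moment $m_2$ and entropy $V_\sigma=\log Z+m_2/2\sigma^2$. Poisson summation gives $Z=\sigma\sqrt{2\pi}\sum_ke^{-2\pi^2\sigma^2k^2}$. Thus $Z/\sigma$ decreases in $\sigma$, and $m_2=\sigma^3\partial_\sigma\log Z\le\sigma^2$. For $\sigma\ge2$, it follows that $5<e^{V_\sigma}\le4.14\,\sigma$.

Put $t=\frac12\log\Lambda$, so $3t\ge V_\sigma$. Let the coordinates of $X$ follow $\nu$ conditioned on $[-n,n]$. Their entropy $V$ tends to $V_\sigma$ as $n\to\infty$. For large $n$ it exceeds $\log4$, so Theorem 3 applies on $(1/2,1)$.

Independently draw $Y\in\mathbb Z^r$ with probability proportional to its summand in $N_r(x)$. Then

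$$\log N_r(x)=H(Y)-\mathbb E|Y|^2/2\sigma^2. \tag{13}$$

Given $X+Y$, there are at most nine possibilities for $\Pi_r(X)$. In terms of mutual information,

$$H(X+Y)-H(Y)=I(X;X+Y)\ge H(\Pi_r(X))-\log9. \tag{14}$$

The coordinates of $X$ have mean zero and second moment at most $m_2$. Gibbs' inequality with reference law $\nu^{\otimes r}$ therefore gives

$$H(X+Y)\le rV_\sigma+\mathbb E|Y|^2/2\sigma^2. \tag{15}$$

Combining (13)–(15) yields $\log N_r(x)\le rV_\sigma-H(\Pi_r(X))+\log9$. By Theorem 3, for almost every $x$,

$$\limsup_r\tfrac1r\log N_r(x)\le V_\sigma-\min(V,3t).$$

The right side tends to zero as $n\to\infty$. The term $c=0$ gives $N_r(x)\ge1$. □
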